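# Optimal measurement matrices for 1-bit compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Gauss–Bernoulli signal with $K$ non-zero entries is measured by $M$ i.i.d. Gaussian sign measurements, its Bayesian mean squared error is $1.9255\,(K/M)^2$ at fixed density and large $M/K$. We ask how much a better measurement matrix could gain, and prove lower bounds for all matrices and all decoders, at any sparsity level. No matrix can save more than half of the measurements. If the entries carry an arbitrarily small random perturbation, known to the decoder, the error is asymptotically at least $(6/\pi)(K/M)^2$, so that no matrix can save more than $0.41\%$. If the rows are also incoherent, as for Haar, Hadamard and cosine matrices, the saving is exactly zero. The main tool is an inequality of Cramér–Rao type for noiseless signs. We also construct matrices that reach error $\varepsilon$ with $K\log_2(N/K)+(1.3876\ldots+o(1))K/\varepsilon$ measurements in dimension $N$, so that the limit is attained for very sparse signals as well.

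## 1. Introduction

A compressed sensing (CS) system has two parts that an engineer may choose: the matrix $\Phi$ that measures the signal, and the decoder that reconstructs it. In 1-bit CS [2], the sensor keeps only $y=\mathrm{sign}(\Phi x^0)$. The rows of $\Phi$ cut the signal space into cells, and the decoder learns which cell contains $x^0$. Choosing the matrix therefore amounts to choosing an arrangement of hyperplanes with small cells.

The choice of decoder is well understood when $\Phi$ has i.i.d. Gaussian entries. Xu, Kabashima and Zdeborová [1] computed the Bayesian mean squared error (MSE) by the replica method, and Barbier *et al.* [3] later proved the replica formula. For Gauss–Bernoulli signals of density $\rho=K/N$, the error at large $\alpha=M/N$ is about $1.93\,\rho^2/\alpha^2$, whether or not the support is known. For $\rho=1$ this is the Bayesian learning curve of the perceptron [4]. The authors of [1] closed by suggesting that orthogonal matrices, which help in linear CS, might help here too. This raises a basic question: is their law a property of one random ensemble, or a limit of 1-bit measurement itself?

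Existing results do not decide this. Lower bounds for general matrices show that the root mean squared error is at least of order $K/M$ [5, 6, 7]; see [8] for approximately sparse signals. The bounds of [5, 6, 7] count cells and compare them with balls. That method yields the coefficient $e^{-2}\approx0.135$, fourteen times smaller than the Gaussian one. Shevchenko *et al.* [9] found the best matrix for dense Gaussian signals when the decoder is linear, but linear decoders do not reach an MSE of order $M^{-2}$. Baccelli and O'Reilly [10] compared isotropic random hyperplanes with particular grids. The usual tool of optimal design, the Bayesian Cramér–Rao bound [11], gives nothing, because noiseless signs have no finite Fisher information.

We show that the Gaussian law is essentially a limit of 1-bit measurement. The argument starts from the fact that the posterior mean is a step function of the signal. In order to follow the signal, it must make sufficiently large jumps across the hyperplanes. The average jump across a hyperplane is in turn bounded by the posterior standard deviation in the system with that hyperplane removed. The ratio of the two is $1.8064$ when this cavity distribution is Gaussian, and it never exceeds $\pi/\sqrt3=1.8138$, its value for the logistic distribution. The closeness of these two numbers is the reason why design cannot help. No independence between entries, symmetry of the ensemble or replica ansatz is needed.

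Section 2 defines the design problem. Section 3 proves three lower bounds, and Section 4 gives a matching construction for very sparse signals. Section 5 compares the bounds, and Section 6 lists what remains open.

## 2. Problem setup and Gaussian benchmark

The entries of $x^0\in\mathbb R^N$ are independent. Each is zero with probability $1-\rho$ and standard normal with probability $\rho\in(0,1]$. We write $K=\rho N$, $S$ for the support, and $w=x^0/|x^0|$. On the negligible event $x^0=0$, $w$ is any fixed unit vector.

A *design* is an $M\times N$ matrix $\Phi$, deterministic or random, that is independent of $x^0$ and known to the decoder. As in [1], its performance is

$$
\mathrm{MSE}=\inf_{\hat w}\ \mathbb E\,|\hat w(y,\Phi)-w|^2,\qquad y=\mathrm{sign}(\Phi x^0),
$$

where $\hat w$ ranges over all decoders with values on the unit sphere. Our lower bounds hold along every sequence of problems such that

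$$
K\to\infty,\qquad M/K\to\infty. \tag{1}
$$

The density $\rho$ may vary arbitrarily along the sequence.

Let $\varphi$ be the standard normal density, and put

$$
H(z)=\int_z^\infty\varphi,\qquad J(z)=\frac{\varphi(z)^2}{H(z)H(-z)},
$$

$$
\kappa_{\rm G}=\int_{\mathbb R}J=1.80639\ldots,\qquad
\kappa_{\rm L}=\frac{\pi}{\sqrt3}=1.81379\ldots,\qquad
c_{\rm G}=\frac{2\pi}{\kappa_{\rm G}^2}=1.9255\ldots
$$

The coefficient $1.9258$ in [1] is $c_{\rm G}$ computed from a rounded integral. The following benchmark is a consequence of [1, 3]; Appendix D gives the deduction.

**Proposition 1.** *Fix $\rho$, let $\Phi$ be i.i.d. Gaussian, and let $N\to\infty$ with $M/N\to\alpha$. For almost every sufficiently large $\alpha$, the squared error of the normalized posterior mean converges in probability to a constant. As $\alpha\to\infty$, this constant is $(c_{\rm G}+o(1))\rho^2/\alpha^2$.*

A physical sensor realizes its nominal matrix only to finite accuracy, although the actual matrix can be calibrated afterwards. We model this as follows. A design has **tolerance** $\delta\in(0,1]$ if its rows are

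$$
\Phi_\mu=b_\mu+\frac{\delta}{\sqrt N}\,g_\mu,\qquad |b_\mu|\le1. \tag{2}
$$

Here the nominal rows $b_\mu$ are arbitrary, and the $g_\mu$ are independent standard Gaussian vectors, independent of the nominal matrix. We also permit a fixed set of $o(M)$ *exceptional* rows for which $\Phi_\mu=b_\mu$. Signs do not depend on the length of a row, so $|b_\mu|\le1$ is only a normalization. The Gaussian design is the case $b_\mu=0$.

A design is **incoherent** if

$$
\frac{K}{M^2}\sum_{\mu,\nu}\mathbb E\,\big|\cos\angle(\Phi_{\mu,S},\Phi_{\nu,S})\big|^3\to0. \tag{3}
$$

The sum is over non-exceptional rows, and the subscript $S$ denotes restriction to the support. The Gaussian design is incoherent. So is (2) when the nominal rows are any $M$ rows of a Hadamard, discrete cosine or Haar orthogonal matrix (Appendix C).

## 3. Performance assessment by the cavity method

Since $|S|/K\to1$ in probability, it suffices to prove each lower bound conditionally on $|S|=k$, for an arbitrary sequence with $k/K\to1$. When (3) is assumed, Markov's inequality allows us to assume it conditionally as well. We work under this conditioning throughout the section and put $d=k-1$.

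We use two standard facts about a standard Gaussian vector conditioned on a convex set of positive measure [14, 15].

* **(F1)** It satisfies the Poincaré inequality $\mathrm{Var}\,f\le\mathbb E|\nabla f|^2$. In particular, its covariance is at most $I$.
* **(F2)** Its projection on any unit vector has the law of $T(Z)$, where $Z$ is standard normal and $T$ is non-decreasing and 1-Lipschitz.

### 3.1. Reduction to a Gaussian vector cut by hyperplanes

We give the decoder the support and a rough location $\zeta$ of the signal. Fix $\omega>0$, which sets the accuracy of this information, and define

$$
\beta=\frac{\omega d}{M},\qquad t=\frac1\beta\sqrt{\frac d{2\pi}}.
$$

By (1), $\beta\to0$ and $d/t^2=2\pi\beta^2\to0$.

Let $\zeta$ be uniform on the unit sphere of $\mathbb R^S$. Let $P$ be the projection onto $\zeta^\perp\subset\mathbb R^S$, and let $X$ be standard Gaussian on this $d$-dimensional space. By orthogonal invariance, we may generate the signal direction as

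$$
w=\frac{t\zeta+X}{R},\qquad R=\sqrt{t^2+|X|^2}.
$$

Put $h_\mu=\sqrt{N/k}\,\Phi_{\mu,S}$. Rows with $h_\mu=0$ carry no information and are ignored. For the others,

$$
y_\mu=\mathrm{sign}(a_\mu\cdot X-\tau_\mu),\qquad
a_\mu=\frac{Ph_\mu}{|Ph_\mu|},\qquad
\tau_\mu=-\frac{t\,h_\mu\cdot\zeta}{|Ph_\mu|}.
$$

Given $(\Phi,S)$, the variable $\tau_\mu/t$ has the law of $Z/|Z'|$, where $Z\in\mathbb R$ and $Z'\in\mathbb R^d$ are independent standard Gaussians. Its density is at most $\mathbb E|Z'|/\sqrt{2\pi}\le\sqrt{d/2\pi}$. Hence

$$
\text{given }(\Phi,S),\text{ each }\tau_\mu\text{ has density at most }\beta. \tag{4}
$$

The error of the reduced problem is

$$
D=\frac1d\,\mathbb E\,\big|X-\mathbb E[X\mid y,\Phi,S,\zeta]\big|^2 .
$$

**Lemma 1.** *If $\liminf D\ge D_0\in(0,1)$, then*

$$
\liminf\ (M/K)^2\,\mathrm{MSE}\ \ge\ 2\pi\omega^2\,\frac{D_0}{1-D_0}.
$$

*Proof.* Let $\hat w$ be a decoder with error $e=\mathbb E|\hat w-w|^2$, and put

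$$
r=\frac{t^2e}{d}=\frac{(M/d)^2\,e}{2\pi\omega^2}.
$$

It suffices to consider a subsequence on which $r$ has a finite limit. Then $e\to0$.

Estimate $X$ by $\theta tP\hat w$, with $\theta\in[0,1]$. The error is

$$
X-\theta tP\hat w=(1-\theta)X-\theta tP(\hat w-w)+\theta(X-tPw).
$$

Since $tPw=(t/R)X$, the last term has norm at most $|X|^3/(2t^2)$. This is $o(\sqrt d)$ in $L^2$.

Given $(\Phi,S,w,|X|)$, the estimate $\hat w$ is fixed, and the law of $X$ is invariant under orthogonal maps that fix $w$. Its conditional mean is therefore $(|X|^2/R)\,w$. Moreover, $w\cdot(\hat w-w)=-|\hat w-w|^2/2$, and $|X|$ is independent of $(\Phi,S,w)$. Thus the cross term satisfies

$$
\big|t\,\mathbb E\,X\cdot(\hat w-w)\big|\le de/2=o(d).
$$

It follows that $D\le(1-\theta)^2+\theta^2r+o(1)$. Taking $\theta=1/(1+r)$ gives $D\le r/(1+r)+o(1)$, which is the claim. ∎

### 3.2. Arbitrary matrices

The first bound says that a hyperplane never explains more variance in the presence of other hyperplanes than it does alone.

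**Lemma 2.** *Let $X$ be standard Gaussian, and let $y_\mu=\mathrm{sign}(a_\mu\cdot X-\tau_\mu)$ for fixed unit vectors $a_\mu$ and fixed thresholds $\tau_\mu$. For a set $U$ of indices, put $\mathcal E(U)=\mathbb E|X-\mathbb E[X\mid y_U]|^2$. Then*

$$
\mathcal E(U)-\mathcal E(U\cup\{\mu\})\le J(\tau_\mu).
$$

*Proof.* Condition on $y_U$, which restricts $X$ to a convex cell. Let $q$ be the conditional probability of the event $E=\{y_\mu=1\}$. Observing $y_\mu$ lowers the error in this cell by

$$
\frac{|\mathrm{Cov}(X,1_E)|^2}{q(1-q)},
$$

or by zero if $q\in\{0,1\}$. Let $z=H^{-1}(q)$. For any unit vector $e$, (F2) gives

$$
\mathrm{Cov}(e\cdot X,1_E)\le\mathrm{Cov}(T(Z),1_{Z>z})\le\mathrm{Cov}(Z,1_{Z>z})=\varphi(z).
$$

The first inequality holds because an upper level set maximizes the covariance among events of probability $q$. The second holds because $Z-T(Z)$ is non-decreasing in $Z$.

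The gain is therefore at most $\psi(q):=J(H^{-1}(q))$. The function $\psi$ is concave (Appendix A), and $\mathbb Eq=H(\tau_\mu)$. Jensen's inequality completes the proof. ∎

**Theorem 1.** *For every sequence of designs satisfying (1),*

$$
\liminf\ (M/K)^2\,\mathrm{MSE}\ \ge\ c_{\rm G}/4 .
$$

*Proof.* Condition on $(\Phi,S,\zeta)$ and add the rows one at a time. Lemma 2 and (4) give

$$
d(1-D)\le\sum_\mu\mathbb EJ(\tau_\mu)\le M\beta\kappa_{\rm G}=\omega\kappa_{\rm G}d.
$$

With $\omega=1/(2\kappa_{\rm G})$ we obtain $D\ge1/2$. Now apply Lemma 1. ∎

### 3.3. Arbitrary matrices with a small tolerance

For random variables $u,v$, where $u$ has a continuous distribution function $F$, define

$$
\mathcal J(u,v)=\int_0^1\frac{\big|\mathrm{Cov}(v,1_{F(u)>q})\big|}{q(1-q)}\,dq .
$$

The integrand is the size of the jump in the conditional mean of $v$ across a cut at the $q$-quantile of $u$. We write $\mathrm{sd}$ for the standard deviation.

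**Lemma 3.** *For every such pair with $v$ square integrable, $\mathcal J(u,v)\le\kappa_{\rm L}\,\mathrm{sd}(v)$.*

*Proof.* The variable $U=F(u)$ is uniform. Let $\sigma(q)$ be the sign of the covariance in the integrand, and set

$$
L(U)=\int_{1/2}^U\frac{\sigma(q)\,dq}{q(1-q)}.
$$

By Fubini's theorem, $\mathcal J(u,v)=\mathrm{Cov}(v,L(U))$. The increments of $L$ are bounded in absolute value by those of $\log(U/(1-U))$. The latter is a logistic variable, with variance $\pi^2/3$. Hence $\mathrm{Var}\,L(U)\le\pi^2/3$, and the Cauchy–Schwarz inequality gives the claim. ∎

For $v=u$, this is the known fact that the logistic law maximizes the cumulative paired entropy at fixed variance [13].

The next lemma replaces the Cramér–Rao bound. The identity behind it, in the unweighted case $W=I$, is related to Amari's universal learning curve [12].

**Lemma 4.** *Let $X$ be standard Gaussian in $\mathbb R^d$, and let the $a_\mu$ be fixed unit vectors. Each hyperplane $\{a_\mu\cdot x=\tau_\mu\}$ has a random threshold and is either present or absent, independently of $X$ and of the other hyperplanes. Suppose that*

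$$
\mathbb P(\mu\text{ present})\le p<1,\qquad
\mathbb P(\mu\text{ present},\ \tau_\mu\in dz)\le\lambda_\mu\,dz .
$$

*Let $Q$ be the posterior of $X$ given the present hyperplanes and their signs, and let $Q_\mu$ be the posterior with hyperplane $\mu$ left out. For $\epsilon>0$, put*

$$
\Sigma=\mathbb E\,\mathrm{Cov}(Q),\qquad W=(\Sigma+\epsilon I)^{-1/2},\qquad f_\epsilon(s)=\frac{1-s}{\sqrt{s+\epsilon}} .
$$

*Then*

$$
\mathrm{tr}\,f_\epsilon(\Sigma)\le\sum_\mu\lambda_\mu\,\mathbb E\,\mathcal J_{Q_\mu}(a_\mu\cdot X,\ Wa_\mu\cdot X), \tag{5}
$$

$$
\mathbb E\,\mathrm{sd}_{Q_\mu}(Wa_\mu\cdot X)\le(1-p)^{-1/2}. \tag{6}
$$

*In particular, whatever the directions $a_\mu$,*

$$
\mathrm{tr}\big(\Sigma^{-1/2}-\Sigma^{1/2}\big)\le\frac{\pi}{\sqrt{3(1-p)}}\sum_\mu\lambda_\mu . \tag{7}
$$

*Proof.* Fix the present hyperplanes, which are almost surely distinct. Let $m(x)$ be the Gaussian centroid of the cell containing $x$, and let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$. Since $x\varphi_d=-\nabla\varphi_d$, the divergence theorem on each cell gives

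$$
\mathbb E_X\,[X\cdot Wm(X)]=\sum_{\mu\ \rm present}\ \int_{a_\mu\cdot x=\tau_\mu}Wa_\mu\cdot(m_+-m_-)\,\varphi_d . \tag{8}
$$

Here $m_\pm$ are the values of $m$ on the two sides of the hyperplane. Averaged over the hyperplanes, the left side equals $\mathrm{tr}\,W(I-\Sigma)=\mathrm{tr}f_\epsilon(\Sigma)$.

Consider the term of row $\mu$, with $\tau_\mu=z$. Split the integral according to the cells $C$ formed by the other present hyperplanes. Put $u=a_\mu\cdot X$ and $v=Wa_\mu\cdot X$, and let $F$ be the distribution function of $u$ given $X\in C$. If the hyperplane cuts $C$, its section has Gaussian surface measure $\mathbb P(X\in C)F'(z)$. On this section,

$$
Wa_\mu\cdot(m_+-m_-)=\frac{\mathrm{Cov}(v,1_{u>z}\mid X\in C)}{F(z)(1-F(z))}.
$$

The threshold is independent of the other hyperplanes. We may therefore take absolute values and integrate against $\lambda_\mu\,dz$. Substituting $q=F(z)$ and summing over $C$ proves (5).

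When $\mu$ is absent we have $Q=Q_\mu$, and this event is independent of $Q_\mu$. Hence $(1-p)\,\mathbb E\,\mathrm{Cov}(Q_\mu)\preceq\Sigma$. Together with $W\Sigma W\preceq I$ and Jensen's inequality, this gives (6). Finally, (7) follows from (5), (6) and Lemma 3 by letting $\epsilon\to0$. ∎

**Theorem 2.** *For every sequence of designs satisfying (1), with a tolerance $\delta$ such that $\delta M/K\to\infty$,*

$$
\liminf\ (M/K)^2\,\mathrm{MSE}\ \ge\ \frac6\pi=1.9098\ldots
$$

*Proof.* Fix $\omega,\epsilon,\ell,A>0$. Let $\mathcal F$ be generated by $S$, $\zeta$, the nominal matrix and the vectors $Pg_{\mu,S}$. Call row $\mu$ *eligible* if it is non-exceptional and $|Ph_\mu|\le A$. Call it *present* if it is eligible and $|\tau_\mu|\le\ell$.

*Step 1: the hypotheses of Lemma 4.* Given $\mathcal F$, the directions $a_\mu$ and the set of eligible rows are fixed, while the variables $g_{\mu,S}\cdot\zeta$ are independent standard normals. The eligible thresholds are therefore independent Gaussians, with standard deviations

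$$
\frac{t\delta}{\sqrt k\,|Ph_\mu|}\ \ge\ s_0:=\frac{t\delta}{A\sqrt k}.
$$

The assumption on $\delta$ gives $s_0\to\infty$ and $\beta/\delta\to0$.

For eligible $\mu$, let $\pi_\mu$ be the conditional density of $\tau_\mu$, and put $\lambda_\mu=\max_{[-\ell,\ell]}\pi_\mu$. For the other rows put $\lambda_\mu=0$. Then

$$
\lambda_\mu\le2A\beta/\delta, \tag{9}
$$

and Lemma 4 applies conditionally on $\mathcal F$, with $p=4\ell A\beta/\delta\to0$.

*Step 2: the mean of $\lambda_\mu$.* Let $L=\sqrt{s_0}$. For $0\le z'\le L$, the Gaussian form of $\pi_\mu$ gives

$$
\pi_\mu(z+z')+\pi_\mu(z-z')\ge2\pi_\mu(z)\,e^{-1/(2s_0)}.
$$

Integrating over $z'$ at the maximizing point $z\in[-\ell,\ell]$ yields

$$
2L\lambda_\mu e^{-1/(2s_0)}\le\mathbb P(|\tau_\mu|\le L+\ell\mid\mathcal F).
$$

By (4), uniformly in $\mu$,

$$
\mathbb E\lambda_\mu\le(1+o(1))\,\beta. \tag{10}
$$

*Step 3: the present rows.* Let $D'=\mathbb E\,\mathrm{tr}\,\Sigma/d$ be the error when only the present rows are used. The function

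$$
f_\epsilon(s)=(1+\epsilon)(s+\epsilon)^{-1/2}-(s+\epsilon)^{1/2}
$$

is convex and decreasing. Jensen's inequality, Lemmas 3 and 4, and (10) therefore give

$$
f_\epsilon(D')\le\kappa\omega+o(1),\qquad\text{with }\kappa=\kappa_{\rm L}. \tag{11}
$$

*Step 4: the remaining rows.* The support is a uniform $k$-subset, so $\mathbb E|h_\mu|^2\le1+\delta^2\le2$. A non-exceptional row that is not eligible has $|h_\mu|>A$. This event is determined by $(\Phi,S)$ and has probability at most $2/A^2$. Lemma 2 and (4) now give

$$
D'-D\le\frac1d\sum_\mu\mathbb E\big[J(\tau_\mu)1_{\mu\text{ not present}}\big]
\le\omega\Big(\int_{|z|>\ell}J+\frac{2\kappa_{\rm G}}{A^2}\Big)+o(1).
$$

The term $o(1)$ accounts for the exceptional rows.

*Step 5: conclusion.* The quantity $D$ does not depend on $\epsilon$, $\ell$ or $A$. Pass to the limit (1), and then let $\ell,A\to\infty$ and $\epsilon\to0$. We obtain $\liminf D\ge D_0$, where

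$$
\frac{1-D_0}{\sqrt{D_0}}=\kappa\omega .
$$

Lemma 1 then gives

$$
\liminf\ (M/K)^2\,\mathrm{MSE}\ge\frac{2\pi}{\kappa^2}(1-D_0).
$$

As $\omega\to\infty$ we have $D_0\to0$. Since $2\pi/\kappa_{\rm L}^2=6/\pi$, the theorem follows. ∎

### 3.4. Incoherent matrices

The gap between $6/\pi$ and $c_{\rm G}$ comes only from Lemma 3. It disappears if the cavity distributions are asymptotically Gaussian. The following two lemmas, proved in Appendix B, establish this without requiring random directions.

**Lemma 5.** *Let $X$ be a standard Gaussian vector in $\mathbb R^d$ conditioned on a convex set, and let $\mathcal C_j$ be its cumulant tensor of order $j$. For any unit vectors $a_\mu$, any matrix $V$ of operator norm at most one, and any $j\ge3$,*

$$
\sum_\mu\big|\mathcal C_j(Va_\mu,a_\mu,\dots,a_\mu)\big|\le(j-1)!\,\Big(d\sum_{\mu,\nu}|a_\mu\cdot a_\nu|^3\Big)^{1/2}.
$$

**Lemma 6.** *For each $n$, let $u_n,v_n$ be linear forms, with coefficient vectors of norm at most one, of a standard Gaussian vector conditioned on a convex set. Suppose that $\liminf\mathrm{Var}\,u_n>0$. Suppose also that the joint cumulants of $(u_n,\dots,u_n)$ and of $(v_n,u_n,\dots,u_n)$ tend to zero at each order $j\ge3$. Then*

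$$
\limsup\,\big[\mathcal J(u_n,v_n)-\kappa_{\rm G}\,\mathrm{sd}(v_n)\big]\le0 .
$$

**Theorem 3.** *For every incoherent sequence of designs satisfying (1), with a fixed tolerance $\delta>0$,*

$$
\liminf\ (M/K)^2\,\mathrm{MSE}\ \ge\ c_{\rm G}.
$$

*Proof.* Keep the notation of the previous proof. It suffices to establish (11) with $\kappa=\kappa_{\rm G}$, since Steps 4 and 5 are unchanged. Put

$$
u_\mu=a_\mu\cdot X,\qquad v_\mu=\sqrt\epsilon\,Wa_\mu\cdot X,\qquad
\Delta_\mu=\big[\mathcal J_{Q_\mu}(u_\mu,v_\mu)-\kappa_{\rm G}\,\mathrm{sd}_{Q_\mu}(v_\mu)\big]_+ .
$$

By (5), (6), (9) and (10),

$$
f_\epsilon(D')\le\kappa_{\rm G}\omega+o(1)+\frac{2A\omega}{\delta\sqrt\epsilon}\cdot\frac1M\sum_\mu\mathbb E\big[\Delta_\mu1_{\mu\text{ eligible}}\big].
$$

Lemma 3 and (F1) give $\Delta_\mu\le\kappa_{\rm L}$. It is therefore enough to show that $\Delta_\mu1_{\mu\text{ eligible}}\to0$ in probability, for a uniformly chosen non-exceptional row $\mu$.

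Lemma 6 implies that, given a positive lower bound on the variance, $\Delta_\mu$ is as small as desired once finitely many cumulants are sufficiently small. We check that both conditions hold in probability.

*Cumulants.* Put $z_\mu=h_\mu\cdot\zeta/|h_\mu|$. Then

$$
a_\mu\cdot a_\nu=\frac{\cos\angle(h_\mu,h_\nu)-z_\mu z_\nu}{\sqrt{(1-z_\mu^2)(1-z_\nu^2)}},\qquad \mathbb Ez_\mu^6\le\frac{15}{k^3}.
$$

Treating the event $\max(z_\mu^2,z_\nu^2)>1/2$ separately, we get

$$
\mathbb E|a_\mu\cdot a_\nu|^3\le C\big(\mathbb E|\cos\angle(h_\mu,h_\nu)|^3+k^{-3}\big)
$$

for an absolute constant $C$. By (3), $dM^{-2}\sum_{\mu,\nu}\mathbb E|a_\mu\cdot a_\nu|^3\to0$.

Apply Lemma 5 to the full posterior $Q$, first with $V=I$ and then with $V=\sqrt\epsilon\,W$. Each required cumulant tends to zero in probability under $Q$. The same is true under $Q_\mu$, because $Q_\mu=Q$ with probability at least $1-p\to1$.

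*Variance.* Let $\Gamma=\mathrm{Cov}(Q_\mu)$, so that $\Gamma\preceq I$. Given $(\Phi,S,\zeta)$, the entropy of the signs that define $Q_\mu$ is at most $\sum_\nu\mathsf h(H(\tau_\nu))$, where $\mathsf h$ is the binary entropy. By (4), this sum has mean at most $C\omega d$.

Conditioning on these signs lowers the mean differential entropy of $X$ by exactly their entropy. Also, $Q_\mu$ has differential entropy at most $\frac d2\log(2\pi e\,\mathrm{tr}\,\Gamma/d)$. Hence

$$
\mathbb E\log\frac d{\mathrm{tr}\,\Gamma}\le2C\omega .
$$

The logarithm is non-negative, so $\mathrm{tr}\,\Gamma/d$ is bounded away from zero in probability.

The pair $(\Gamma,P)$ and the nominal matrix are independent of $g_\mu$. Conditionally on everything except $g_\mu$, Anderson's inequality [21] and Chebyshev's inequality give

$$
\mathbb P\Big(|\Gamma^{1/2}Ph_\mu|^2<\frac{\delta^2\,\mathrm{tr}\,\Gamma}{2k}\Big)
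\le\mathbb P\Big(|\Gamma^{1/2}Pg_{\mu,S}|^2<\frac{\mathrm{tr}\,\Gamma}2\Big)\le\frac8{\mathrm{tr}\,\Gamma}.
$$

For an eligible row, $\mathrm{Var}_{Q_\mu}u_\mu\ge|\Gamma^{1/2}Ph_\mu|^2/A^2$. Therefore

$$
\lim_{\eta\to0}\ \limsup\ \mathbb P\big(\mu\text{ eligible},\ \mathrm{Var}_{Q_\mu}u_\mu<\eta\big)=0,
$$

as required. ∎

## 4. Optimal measurement of very sparse signals by hashing

Proposition 1 attains the coefficient $c_{\rm G}$ at fixed $\rho$. It makes no claim uniformly as $\rho\to0$, the case that permits $K\ll M\ll N$. We now attain $c_{\rm G}$ uniformly, at an additional measurement ratio of

$$
\alpha_0=\rho\log_2(1/\rho).
$$

To leading order for small $\rho$, this is the entropy per entry of the support.

The idea of one block of rows for the support and another for the amplitudes comes from earlier work. Flodin, Gandikota and Mazumdar [16] used it to reach error $\varepsilon$ for random signals with $O(K\log(N/K)+(K/\varepsilon)\log(K/\varepsilon))$ rows. Our first block implements min-wise hashing [17]. Rows with very unequal entries were also used by Li [18].

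**Theorem 4.** *For every $\eta>0$ there is a number $T$, independent of $\rho$, with the following property. If $\alpha-\alpha_0\ge T\rho$, there are designs with $M=\lfloor\alpha N\rfloor$ rows such that*

$$
\limsup_{N\to\infty}\mathrm{MSE}\le(1+\eta)\,\frac{c_{\rm G}\,\rho^2}{(\alpha-\alpha_0)^2}.
$$

*All but $\alpha_0N+O_\eta(K)$ of their rows are i.i.d. Gaussian.*

*Proof.* We may assume that $\eta$ is small and prove the bound with $1+O(\eta)$ in place of $1+\eta$. Put $\tilde\alpha=(\alpha-\alpha_0)/\rho$, and let $\gamma=\gamma(\eta)$ be a large constant. We use three independent blocks, of sizes

$$
M_1=\lceil K(\log_2(2/\rho)+\gamma+1)\rceil,\qquad M_2=\lfloor\alpha'K\rfloor,\qquad M_3=\lfloor\eta\tilde\alpha K\rfloor .
$$

Here $\alpha'\in[(1-3\eta)\tilde\alpha,(1-2\eta)\tilde\alpha]$ is a ratio at which Proposition 1 holds for density one. The three sizes sum to at most $M$ for large $N$, provided $\eta T>\gamma+2$. The last two blocks, and any unused rows, are Gaussian.

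*Block 1 produces a list of supports.* For each row, draw a uniform permutation $\sigma$ of $\{1,\dots,N\}$ and independent uniform signs $\xi_i$. Use the entries $\xi_i\Lambda^{-\sigma(i)}$. Choose $\Lambda=\Lambda_N$ so large that, with probability $1-o(1)$, every output in this block equals $\xi_i\,\mathrm{sign}(x^0_i)$, where $i$ is the element of $S$ with the smallest $\sigma(i)$. This value is a hash of the signed support $\{(i,\mathrm{sign}\,x_i^0):i\in S\}$.

Let $k=|S|$, and consider another signed support of size $k$. Suppose that it replaces $j_1$ indices and reverses $j_2$ of the remaining signs, and put $j=j_1+j_2$. The first index of the union of the two supports is uniform among $k+j_1$ indices. If it belongs to only one support, the two hashes are independent uniform signs. Hence the hashes agree with probability

$$
\frac{(k-j)+j_1}{k+j_1}\le\frac1{1+j/k}\le2^{-j/k}.
$$

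With probability $1-o(1)$ we have $M_1\ge k(\log_2(2N/k)+\gamma)$. The expected number of signed supports of size $k$ that agree with all the hashes is then at most

$$
\sum_{j=0}^k\binom kj\binom{2N}j2^{-jM_1/k}
\le\sum_{j\ge0}\frac{(k2^{-\gamma/2})^{2j}}{(j!)^2}
\le\exp(2k2^{-\gamma/2}).
$$

For each possible size, the decoder lists the consistent signed supports. It discards any list longer than $\exp(3K2^{-\gamma/2})$. At most $N\exp(3K2^{-\gamma/2})$ candidates remain. By Markov's inequality, the true support is among them with probability $1-o(1)$.

*Block 2 estimates the direction.* For each candidate, the decoder computes the normalized posterior mean from Block 2 as if that support were known. It takes any unit vector when this is undefined. For the true support, Proposition 1 shows that the angle to $w$ converges in probability to a constant $\theta_*$. For $T$ large,

$$
|\alpha'\theta_*-\sqrt{c_{\rm G}}|\le\eta .
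$$

*Block 3 selects an estimate.* The decoder returns the candidate with the fewest sign disagreements in Block 3. A candidate at angle $\theta$ from $w$ has a binomial number of disagreements, with parameters $M_3$ and $\theta/\pi$. Put $n_*=M_3\theta_*/\pi$, which is at least $\eta K/3$ for large $N$.

With probability $1-o(1)$, the true candidate has fewer than $(1+\eta)n_*$ disagreements. By Chernoff's bound, a candidate with $\theta>(1+2\eta)\theta_*$ has that few with probability at most $e^{-c\eta^3K}$, where $c>0$ is absolute. Choose $\gamma$ so that $3\cdot2^{-\gamma/2}<c\eta^3/2$. A union bound then shows that the output is within $(1+2\eta)\theta_*$ of $w$ with probability $1-o(1)$. The loss is bounded, so the theorem follows. ∎

Equivalently, after $N\to\infty$, a root mean squared error $\varepsilon$ is achieved with

$$
M=K\log_2\frac NK+\big(\sqrt{c_{\rm G}}+o(1)\big)\frac K\varepsilon
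$$

measurements, where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $\rho$.

## 5. Results

The table collects the lower bounds. Its last column is the largest fraction of measurements that a design could save, at equal error, relative to the law $c_{\rm G}(K/M)^2$.

| Designs | Lower bound on $(M/K)^2\,\mathrm{MSE}$ | Possible saving |
|---|---|---|
| All, by counting cells | $e^{-2}=0.135$ | $73.5\%$ |
| All (Theorem 1) | $c_{\rm G}/4=0.481$ | $50\%$ |
| All with tolerance $\delta\gg K/M$ (Theorem 2) | $6/\pi=1.910$ | $0.41\%$ |
| Incoherent, with fixed tolerance (Theorem 3) | $c_{\rm G}=1.926$ | none |

**Sharpness.** The lower bounds hold along every sequence satisfying (1). They therefore also hold when $N\to\infty$ first and $\alpha/\rho\to\infty$ afterwards. At fixed $\rho$, the Gaussian design attains $c_{\rm G}$.

More generally, let $\alpha/(\rho\log(e/\rho))\to\infty$. The designs of Theorem 4, with $\eta\to0$ slowly, then attain $c_{\rm G}$. Their hashing rows form a vanishing fraction of the matrix and count as exceptional rows. In this whole range, Theorem 3 gives the exact optimum of its class. Theorem 2 determines the optimum of its class to within a factor $1.0083$, or $0.04$ dB.

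**Knowledge of the support.** It was found in [1] that, for Gaussian matrices, the decoder asymptotically gains nothing from knowing the support. The case $\rho=1$ of our bounds describes a sensor built for a known support. Thus, at any fixed tolerance, the designer gains at most $0.04$ dB from this knowledge.

**Orthogonal matrices.** Orthogonality does help when measurements are few. For $\rho=1$, Lemma 2 with zero thresholds gives

$$
\mathbb E|x^0-\hat x|^2\ge N-2M/\pi
$$

for every matrix and every decoder. Orthonormal rows attain equality when $M\le N$. This extends the optimality result of [9] in that range from linear decoders to all decoders. Theorem 3 shows that, at any fixed tolerance, the orthogonal matrices of Appendix C have no advantage in the leading term at high resolution.

**Role of the tolerance.** Theorem 2 requires only that the perturbation be large compared with the reconstruction error $K/M$. Its function is to destroy fine regularity in the spacing of the hyperplanes.

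Such regularity matters in low dimension. The proofs of Theorems 1 and 2 also apply to a fixed support size $k\ge2$, with $K$ replaced by $k-1$. For $N=k=2$, equally spaced lines give $\mathrm{MSE}\sim\pi^2/(12M^2)$, which lies between the two bounds. The tolerance hypothesis therefore cannot simply be removed from our argument.

## 6. Summary

We have studied the choice of measurement matrix in noiseless 1-bit CS of Gauss–Bernoulli signals. The high-resolution law found in [1] for one random ensemble holds, within narrow limits, as a bound for all matrices. An arbitrary design can at best halve the number of measurements. A design with a small tolerance can save at most $0.41\%$, and an incoherent design with fixed tolerance saves nothing. The law is attainable for arbitrarily sparse signals once $K\log_2(N/K)$ measurements have been spent on the support.

Several questions remain open. We have not shown that $c_{\rm G}$ can replace $6/\pi$ in Theorem 2, and we do not know whether exactly realized matrices can beat $c_{\rm G}$ as $K\to\infty$. Our bounds use the Gaussian law of the non-zero entries, and other laws may leave more room for design. Finally, the decoder of Theorem 4 performs an exhaustive search, and an efficient version would be of practical interest.

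## Appendix A. Concavity of $\psi$

Since $\psi(q)=\psi(1-q)$, we may parametrize by $q=H(-z)$. Put

$$
r_+=\frac{\varphi(z)}{1-q},\qquad r_-=\frac{\varphi(z)}q,\qquad s=r_+-r_--z .
$$

Then $\psi=r_+r_-$, and

$$
\frac{dr_+}{dz}=r_+(r_+-z),\qquad \frac{dr_-}{dz}=-r_-(r_-+z).
$$

Differentiating with respect to $q$ gives

$$
\psi'(q)=(r_++r_-)(s-z),\qquad \psi''(q)=\frac{2\,(s^2+r_+r_--1)}{q(1-q)} .
$$

The numbers $r_+$ and $-r_-$ are the means of a standard normal variable conditioned to lie above and below $z$. Thus $r_+>z>-r_-$, which gives $-r_-<s<r_+$.

The two conditional variances are $1-r_+(r_+-z)$ and $1-r_-(r_-+z)$. Their non-negativity gives

$$
r_+s\le1-r_+r_-,\qquad -r_-s\le1-r_+r_- .
$$

Hence $s^2\le\max(r_+s,-r_-s)\le1-r_+r_-$, and $\psi''\le0$. The function extends continuously to the endpoints, where it vanishes. ∎

## Appendix B. Derivation of Lemmas 5 and 6

*Proof of Lemma 5.* We iterate the Poincaré inequality on Appell polynomials, a device used for mixture models by Liu and Li [19]. Let

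$$
\mathcal K(z)=\log\mathbb Ee^{z\cdot X},\qquad
\mathcal A_r(x)=\nabla_z^r\,e^{z\cdot x-\mathcal K(z)}\big|_{z=0}.
$$

Then $\mathcal A_0=1$, and $\mathbb E\mathcal A_r(X)=0$ for $r\ge1$. For a symmetric tensor $B$ of order $r$,

$$
\partial_i\langle B,\mathcal A_r\rangle=r\,\langle B(e_i,\cdot),\mathcal A_{r-1}\rangle .
$$

Induction with (F1) gives $\mathbb E\langle B,\mathcal A_r(X)\rangle^2\le(r!)^2|B|^2$, where $|B|$ is the Frobenius norm.

Differentiating the identity $\mathbb E[(\theta\cdot X)e^{z\cdot X-\mathcal K(z)}]=\theta\cdot\nabla\mathcal K(z)$ gives, for $r\ge1$,

$$
\langle\mathcal C_{r+1}(\theta,\cdot),B\rangle=\mathrm{Cov}\big(\theta\cdot X,\langle B,\mathcal A_r(X)\rangle\big).
$$

Therefore $|\mathcal C_{r+1}(\theta,\cdot)|\le r!\,|\theta|$. It follows that the tensor $\mathcal C_j(V\cdot,\cdot,\dots,\cdot)$ has Frobenius norm at most $(j-1)!\sqrt d$.

The sum in the lemma is the inner product of this tensor with $\sum_\mu\pm a_\mu^{\otimes j}$, for suitable signs. For $j\ge3$, the latter tensor has squared norm at most $\sum_{\mu,\nu}|a_\mu\cdot a_\nu|^3$. The Cauchy–Schwarz inequality completes the proof. ∎

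*Proof of Lemma 6.* Centre both variables. By (F2), they are uniformly sub-Gaussian. Every subsequence therefore has a further subsequence along which $(u_n,v_n)$ converges in law, with all moments, to a pair $(u,v)$.

The cumulant assumptions show that $u$ is Gaussian with positive variance, and that

$$
\mathbb E[ve^{zu}]=z\,\mathrm{Cov}(u,v)\,\mathbb Ee^{zu}.
$$

Hence $\mathbb E[v\mid u]=u\,\mathrm{Cov}(u,v)/\mathrm{Var}\,u$.

Let $F_n$ be the distribution function of $u_n$. The quantiles of $u_n$ converge to those of $u$. For each $q\in(0,1)$, uniform integrability then gives

$$
\mathrm{Cov}(v_n,1_{F_n(u_n)>q})\to\frac{\mathrm{Cov}(u,v)}{\mathrm{sd}(u)}\,\varphi(H^{-1}(q)).
$$

By the Cauchy–Schwarz inequality, the integrand defining $\mathcal J(u_n,v_n)$ is at most $(q(1-q))^{-1/2}$. Dominated convergence yields

$$
\mathcal J(u_n,v_n)\to\kappa_{\rm G}\frac{|\mathrm{Cov}(u,v)|}{\mathrm{sd}(u)}\le\kappa_{\rm G}\,\mathrm{sd}(v).
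$$

Since $\mathrm{sd}(v_n)\to\mathrm{sd}(v)$, the lemma follows. ∎

## Appendix C. Incoherence of orthogonal matrices

Suppose that the nominal rows in (2) are unit vectors satisfying

$$
\max_\mu\ N^3\,\mathbb E\sum_ib_{\mu i}^8=O(1),\qquad
\frac K{M^2}\sum_{\mu\ne\nu}\mathbb E|b_\mu\cdot b_\nu|^3\to0 .
$$

These conditions hold for orthonormal rows with entries $O(N^{-1/2})$, and for the rows of a Haar orthogonal matrix. They also hold for any frame with entries $O(N^{-1/2})$ and pairwise inner products $o(K^{-1/3})$, including frames with $M>N$. We show that, under (1), they imply (3).

Given the nominal matrix,

$$
Z_{\mu\nu}=\rho^{-1}\sum_i1_{i\in S}\,\Phi_{\mu i}\Phi_{\nu i}
$$

is a sum of independent terms with mean $b_\mu\cdot b_\nu+\delta^21_{\mu=\nu}$. Its fourth central moment is at most three times its squared variance, plus the sum of the fourth central moments of its terms. By the eighth-moment assumption and the Cauchy–Schwarz inequality, these two contributions have expectations $O(K^{-2})$ and $O(K^{-3})$.

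Consequently $\mathbb P(Z_{\mu\mu}<1/2)=O(K^{-2})$, and for $\mu\neq\nu$,

$$
\mathbb E\big|\cos\angle(\Phi_{\mu,S},\Phi_{\nu,S})\big|^3\le C\big(\mathbb E|b_\mu\cdot b_\nu|^3+K^{-3/2}\big).
$$

The diagonal terms contribute at most $K/M\to0$ to (3). This proves incoherence. ∎

## Appendix D. Asymptotic form of the Gaussian benchmark

We use the following case of [3, Theorems 1 and 2]. Let $x$ be a posterior sample. For almost every $\alpha$, the overlap $|x\cdot x^0|/N$ converges in probability to a constant $m$. Either $m=\rho$, or $m$ solves the saddle-point equations of [1]:

$$
\rho-m=\mathrm{mmse}(\hat m),\qquad
\hat m=\frac{\alpha}{\rho-m}\,\mathbb E\,J\Big(Z\sqrt{\frac m{\rho-m}}\Big). \tag{12}
$$

Here $Z$ is standard normal, and $\mathrm{mmse}(\hat m)$ is the minimum MSE of one signal entry in Gaussian noise of variance $1/\hat m$.

For large $\alpha$, with probability tending to one, any two non-zero vectors with the same signs have positive inner product [6, Theorem 2]. The absolute value in the overlap can then be removed. Two independent posterior samples have the same joint law as $(x,x^0)$. Thus the posterior mean $\langle x\rangle$ satisfies

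$$
\langle x\rangle\cdot x^0/N\to m,\qquad |\langle x\rangle|^2/N\to m
$$

in probability. The squared error of its direction tends to $2(1-\sqrt{m/\rho})$.

The case $m=\rho$ is impossible. Otherwise the MSE would tend to zero at fixed $\alpha$, and adding rows so that $M/K\to\infty$ sufficiently slowly would contradict Theorem 1.

The coefficient of $\alpha$ in the second equation of (12) is bounded away from zero for $m\in[0,\rho)$. Every solution therefore has $\hat m\to\infty$ and $m\to\rho$ as $\alpha\to\infty$. For the Gauss–Bernoulli law, $\hat m\,\mathrm{mmse}(\hat m)\to\rho$ [20]. Also, $\mathbb EJ(sZ)\sim\kappa_{\rm G}/(s\sqrt{2\pi})$ as $s\to\infty$. As in Appendix C of [1], equations (12) give

$$
\rho\sim\frac{\alpha\kappa_{\rm G}}{\sqrt{2\pi}}\sqrt{1-m/\rho}.
$$

Hence $2(1-\sqrt{m/\rho})\sim c_{\rm G}\rho^2/\alpha^2$, which is Proposition 1. ∎
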